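# THE UNIVERSALITY OF PIVOT SEQUENCES IN LINEAR COMPLEMENTARITY

Claude

*Autonomous unpublished manuscript*

## Abstract

Cottle showed that the exponential examples of Murty and Fathi trace the Gray code path on the $n$-cube. He asked which paths can arise when a linear complementarity problem with a P-matrix is solved by pivoting. We prove that recognizing these paths is hard for the existential theory of the reals, and hence NP-hard. This holds for Lemke's method (run without ties), for Murty's method, and for unrestricted Bard-type pivoting. For triangular and for symmetric positive definite matrices, the recognition problems are complete for that class. Hardness also holds for simplex paths on combinatorial cubes. Some pivot sequences of polynomial length on $n$ indices require data with $2^{n^{\Omega(1)}}$ bits. Moreover, every finite simplicial complex is a homotopy retract of the set of P-matrix problems on which Lemke's method follows some fixed sequence.

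## 1. Introduction.

The linear complementarity problem $(q,M)$ of order $n$ asks for vectors satisfying
$$w=q+Mz,\qquad w\ge0,\quad z\ge0,\qquad z^Tw=0 .$$
When $M$ is a P-matrix, it can be solved by the method of Lemke [16] or that of Murty [20]. We call these methods I and II. Both move along edges of an $n$-cube whose vertices are the complementary bases.

Murty [21], using triangular matrices, and Fathi [8], using symmetric positive definite ones, found problems on which every vertex is visited. Cottle [6] identified the order of the visits as the reflected Gray code. He also gave determinantal inequalities which express that given data produce a given pivot sequence. He left open the question of which sequences are produced by some data.

Our purpose is to show that this question is as hard as the solvability of arbitrary systems of polynomial equations and inequalities over the reals. The latter problem defines the complexity class $\exists\mathbb R$, which contains NP. Given a matrix $S$ of signs and an integer $r\ge2$, we write down one pivot sequence for each method, with two properties:

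* If some real matrix of rank at most $r$ has sign pattern $S$, the sequence is realized by a triangular problem and by a symmetric positive definite problem.
* Otherwise it is realized by no P-matrix problem. In the case of method II, it is then not even a legal sequence of Bard-type pivots.

Runs of method I are required throughout to have no ties. It follows that, unless $\mathrm{NP}=\exists\mathbb R$, the realizable paths have no characterization by short, efficiently checkable certificates.

The difficulty is that a path carries little information. It cannot force any entry of $M$ to vanish. By Murty's example, the set of bases visited is no obstruction either, so the rank condition must be enforced by the order of the visits. At the same time, the entire path must be written down without knowing a numerical realization of $S$.

Section 2 fixes the notation, and Section 3 develops local tools. Section 4 contains the two constructions. Section 5 derives the consequences for complexity, linear programming, the size of the data, and topology. Section 6 discusses related work.

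## 2. Notation and background.

We identify a complementary basis with the set $B$ of indices $i$ for which $z_i$ is basic. These indices are *on*, and the others are *off*. We write $B+k$ for $B\cup\{k\}$. An index is *violated* at $B$ if its basic variable is negative. A word $W$ in the indices describes a path from any starting basis: each letter switches one index.

We use three standard facts about a P-matrix $M$; see [7].

* **(P1)** Every problem $(q,M)$ has exactly one solution.
* **(P2)** Principal submatrices and principal pivotal transforms of $M$ are P-matrices.
* **(P3)** For $k\notin B$, the value of $z_k$ at $B+k$ is a negative multiple of the value of $w_k$ at $B$. The multiplier does not depend on $q$.

A family $(q+td,M)$, $t_0\le t\le t_1$, *follows $W$ from $B_0$* if three conditions hold. Its solution has basis $B_0$ at $t_0$. Except at finitely many interior times, $w_i+z_i>0$ for all $i$. At each exceptional time exactly one index has $w_i=z_i=0$ and is switched, and these indices spell $W$.

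*Method I generates $W$* on $(q,M)$ if $(q-te,M)$, $t_0\le t\le 0$, follows $W$ from $\emptyset$ for all sufficiently negative $t_0$. Here $e=(1,\dots,1)^T$. This is the parametric form of Lemke's method used in [6].

The word $W$ is a *Bard sequence* for $(q,M)$ if, starting from $\emptyset$, each letter is violated when it is switched and nothing is violated at the end. *Method II generates $W$* if each letter is moreover the largest violated index.

We call $M$ *triangular* if it is unit lower triangular in some ordering $\prec$ of the indices, called the *flow order*. A triangular problem is specified by the affine forms
$$x_i=w_i-z_i=q_i+\sum_{k\prec i}m_{ik}z_k .$$
At a basis $B$ we have $z_i=-x_i$ for $i\in B$, and $z_i=0$ otherwise. At the solution, $z_i=\max(0,-x_i)$.

**Proposition 1.** *Suppose a family with a triangular matrix follows $W$ from some basis $B_0$. Then method I generates $W$ on a triangular problem and on a symmetric positive definite problem. The same conclusion holds for method II if, started at some $B_0$, it produces $W$ on a nondegenerate triangular problem.*

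*Proof.* Exchange the names of $w_i$ and $z_i$ for $i\in B_0$. Substitution in flow order shows that the new system is again triangular. We may therefore assume $B_0=\emptyset$.

List the indices in flow order, write $M=I+L$, and put $D=\operatorname{diag}(\epsilon,\epsilon^2,\dots,\epsilon^n)$. Then
$$M_\epsilon=I+L+D^{-1}L^TD\longrightarrow M\qquad(\epsilon\to0).$$
The run is determined by finitely many strict inequalities, so it persists for small $\epsilon$. Multiplying the equations by $D$ changes no signs. The resulting matrix $D+DL+L^TD$ is a symmetric P-matrix, hence positive definite.

For method I it remains to obtain the vector $e$. Let $q^0>0$ and $q^1$ be the initial and final right-hand sides. The vectors $q^1-tq^0$, $t\le0$, are positive multiples of the points of the segment from $q^0$ (excluded) to $q^1$, in the same order. Choose a positive diagonal $D'$ with $D'q^0=e$. Use $(D'q^1,D'MD'^{-1})$ in the triangular case and $(D'q^1,D'MD')$ in the symmetric case. □

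Let $S$ be an $m\times N$ matrix with entries $\pm1$. Its *sign rank* is at most $r$ if it has an *$r$-realization*, that is, vectors $h_i,p_\nu\in\mathbb R^r$ with
$$\operatorname{sign}(h_i\cdot p_\nu)=S_{i\nu}\qquad\text{for all } i,\nu .$$
Negating a column does not affect the sign rank, so we assume that the first row of $S$ is positive. The $p_\nu$ then lie in an open half-space. By shrinking the coordinates parallel to its boundary and then rotating, we can place all $p_\nu$ in any prescribed nonempty open cone. We assume $r\ge2$.

## 3. Sweeps and squares.

For a nonempty set $F=\{f_1\succ f_2\succ\dots\succ f_s\}$, define the *sweep*
$$\operatorname{out}(F)=f_1\,(f_2f_1)\,(f_3f_2)\cdots(f_sf_{s-1}).$$
From $\emptyset$ it visits $\{f_1\},\{f_1,f_2\},\{f_2\},\dots,\{f_s\}$. Let $\operatorname{in}(F)$ be the reversed word, which leads from $\{\min F\}$ to $\emptyset$.

The first tool produces sweeps. Let $y_1,\dots,y_L$ be continuous functions on an interval, affine between consecutive points of a finite set $T$ that contains the endpoints. Suppose that none vanishes on $T$ and no two have a common zero. The *leader* at time $t$ is the least $j$ with $y_j(t)<0$, if there is one.

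**Proposition 2.** *Put $x_j=y_j+H_j\sum_{k<j}z_k$ and $z_j=\max(0,-x_j)$, where $H_1,H_2,\dots$ are chosen successively large enough. Then the leader is the only index that is on, except that each change of leader between $j$ and $k$ passes through $\{j,k\}$. All zeros of the $x_j$ are switches. They occur at distinct times, each in the same open interval of $T$ as the corresponding change of leader.*

*Proof.* The sum $\Sigma_j=\sum_{k<j}z_k$ is positive exactly when the leader is less than $j$. Given $H_1,\dots,H_{j-1}$, refine $T$ by the zeros of all the $y$'s and of $x_1,\dots,x_{j-1}$. Choose $H_j>0$ so that $x_j>0$ at every point of the refinement where $\Sigma_j>0$. Both $x_j$ and $\Sigma_j$ are affine on each subinterval.

Where $\Sigma_j=0$ we have $x_j=y_j$, so $j$ is on exactly when it leads. Where $\Sigma_j>0$ we have $x_j>0$, except on a subinterval with $\Sigma_j=0$ and $y_j<0$ at one end. Such an end is precisely a change of leader between $j$ and some $k<j$. Inside this subinterval $k$ is on and $x_j$ has exactly one zero. This gives the intermediate state $\{j,k\}$. The zero is distinct from all points of the refinement, so there are no ties. □

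The next two tools extract information from a path for an arbitrary P-matrix. We regard $w=Mz+td+\omega q$ as a linear function of the point $(z,t,\omega)$. Let $X_B(t)$ be the basic solution for $B$ at time $t$, with $\omega=1$. It is affine in $t$. For a single problem we omit the coordinate $t$.

**Proposition 3.** *Suppose a family with a P-matrix follows a word and visits $B$, $B+v$ and $B+v+j$ in some order, where $v,j\notin B$ are distinct. Then the lines $X_B$ and $X_{B+v}$ meet in a point $E$, at a time between the visits to $B$ and $B+v$. Furthermore:*

1. *if the visit to $B+v$ lies between the other two, then $w_j(E)>0$;*
2. *if the visit to $B+v+j$ lies between the other two, then $w_j(E)<0$.*

*Proof.* Fix a time interior to each visit. By (P3), $w_v(X_B(t))$ is positive at the visit to $B$ and negative at the visit to $B+v$. Its zero $t^*$ gives $E$.

Similarly, $w_j(X_{B+v}(t))$ is positive at the visit to $B+v$ and negative at the visit to $B+v+j$. In case 1 the former visit lies between $t^*$ and the latter, so $w_j(E)>0$.

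In case 2, suppose $w_j(E)\ge0$. Consider the subproblem of order two on $\{v,j\}$, obtained by imposing $w_i=0$ for $i\in B$ and $z_i=0$ for $i\notin B+v+j$. Its matrix is a P-matrix by (P2). Follow $X_B$ from the visit to $B$ up to $E$, and then $X_{B+v}$ up to the visit to $B+v$. This broken line solves the subproblem at all intermediate times, with $z_j=0$. At the visit to $B+v+j$ there is also a solution with $z_j>0$, contrary to (P1). □

For a single problem, the *sign* of the edge $\{B,B+k\}$ is the sign of $w_k(X_B)$. By (P3), a Bard pivot switches an index on along a negative edge and off along a positive edge. The next fact is the two-dimensional case of the unique sink property of Stickney and Watson [24].

**Proposition 4.** *Let $M$ be a P-matrix, and consider a square of the cube with directions $g$ and $k$. If its two $g$-edges have opposite nonzero signs, then its two $k$-edges have the same nonzero sign. Consequently, if a Bard path performs $\operatorname{out}(F)$ from a basis $Z$ disjoint from $F$, then $w_f(X_Z)<0$ for all $f\in F$. If it reaches such a $Z$ by $\operatorname{in}(F)$, then $w_f(X_Z)>0$ for all $f\in F$.*

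*Proof.* After positive scaling, the subproblem on the square is
$$w_k=q_k+z_k+az_g,\qquad w_g=q_g+bz_k+z_g,\qquad ab<1 .$$
The $g$-edges have the signs of $q_g$ and $q_g-bq_k$. Hence $q_k\neq0$ and $q_g=\theta bq_k$ for some $0<\theta<1$. The $k$-edges have the signs of $q_k$ and $q_k-aq_g=q_k(1-\theta ab)$, which agree.

In $\operatorname{out}(F)$ the $f_1$-edge at $Z$ is negative. Suppose the $f_i$-edge at $Z$ is negative. The $f_i$-edge at $Z+f_{i+1}$ is positive, since the path switches $f_i$ off along it. So the $f_{i+1}$-edge at $Z$ has the sign of the one at $Z+f_i$, which is negative. For $\operatorname{in}(F)$, reverse all signs. □

The last tool converts certain Bard paths into runs of method II.

**Lemma 1.** *For every basis $B$ of a nondegenerate triangular problem, there is an affine function $\psi$ of $z$ that vanishes at $X_B$ and is at least $1$ at every other basic solution.*

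*Proof.* Use induction on the order, starting with the empty problem. Let $k$ be last in the flow order, and let $\psi'$ serve for the problem with $k$ deleted. The two bases that agree with $B$ away from $k$ have different values of $z_k$. Take an affine function of $z_k$ equal to $0$ at $B$ and $1$ at the other basis, and add a large multiple of $\psi'$. □

**Proposition 5.** *Let $B_0,\dots,B_\ell$ be a Bard path ending at the solution of a nondegenerate triangular problem whose indices are numbered in flow order. Let its pivots be $k_0,\dots,k_{\ell-1}$. Suppose that for each $\mu<\ell$ there is an index $\pi_\mu$, called a cut, such that*

1. *$B_\mu\subseteq[1,\pi_\mu]$, and $k_\mu$ is the largest index in $[1,\pi_\mu]$ violated at $B_\mu$;*
2. *$B_\lambda\cap[1,\pi_\mu]\ne B_\mu$ for all $\lambda\ne\mu$.*

*Introduce new indices $g_0>g_1>\dots>g_{\ell-1}$, all larger than the old ones. Then on some nondegenerate triangular problem, method II started at $B_0$ produces*
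$$(g_0k_0g_0)(g_1k_1g_1)\cdots(g_{\ell-1}k_{\ell-1}g_{\ell-1}).$$

*Proof.* Apply Lemma 1 to $B_\mu$ in the subproblem on $[1,\pi_\mu]$, obtaining $\psi_\mu$. Insert $g_\mu$ just after $\pi_\mu$ in the flow order, with $x_{g_\mu}=2\psi_\mu-1$. Add $Hz_{g_\mu}$ to $x_i$ for every old $i>\pi_\mu$, with $H$ large.

Both $B_\mu$ and $B_{\mu+1}$ lie in $[1,\pi_\mu]$. Switching $g_\mu$ on at either basis therefore changes no old coordinate of $z$, and so changes none of the values $x_{g_\lambda}$.

By condition 2, the only new index violated at $B_\mu$ is $g_\mu$, so it is switched on. At $B_\mu+g_\mu$ we have $z_{g_\mu}=1$. No new index and no old index beyond the cut is violated there, so the next pivot is $k_\mu$. At $B_{\mu+1}+g_\mu$ the violated new indices are $g_\mu$ and, if it exists, $g_{\mu+1}$. Thus $g_\mu$ is switched off. At $B_\ell$ nothing is violated.

All inequalities used are strict, so a small perturbation of $q$ gives nondegeneracy. □

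## 4. Encoding a sign matrix in a pivot sequence.

Both constructions use a *core* $A=\{a_1,\dots,a_r\}$, a set $J$ of indices representing the rows of $S$, and a few private indices for each column. For each column, the path forces two points to have opposite sign patterns on $J$. A weighted difference of these points cancels the private coordinate. All columns are then represented in one space of small dimension.

### 4.1 Method I.

Let $J=\{1,\dots,4m\}$ enumerate the triples $j=(i,\alpha,\beta)$ with $1\le i\le m$ and $\alpha,\beta\in\{\pm1\}$. Put
$$\sigma_{j0}=\beta,\qquad \sigma_{j\nu}=\alpha S_{i\nu}\quad(1\le\nu\le N),\qquad J_\nu^\pm=\{j:\sigma_{j\nu}=\pm1\},$$
$$\operatorname{up}_\nu=\operatorname{in}(J_\nu^+)\operatorname{out}(J_\nu^-),\qquad \operatorname{down}_\nu=\operatorname{in}(J_\nu^-)\operatorname{out}(J_\nu^+).$$
With further indices $v_0,u_1,v_1,\dots,u_N,v_N$, define
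$$W_1=\operatorname{up}_0\ v_0\ \operatorname{in}(J_0^-)\ a_r\cdots a_1\ G_1\cdots G_N,$$
$$G_\nu=u_\nu\ [\operatorname{in}(J_{\nu-1}^-)\,v_{\nu-1}]\ a_1\cdots a_r\ \operatorname{out}(J_\nu^-)\ v_\nu\ \operatorname{down}_\nu\ a_r\cdots a_1\ \operatorname{up}_\nu\ u_\nu .$$
The bracket is omitted for $\nu=1$. The word has $4m+2N+r+1$ indices and length $O(N(m+r))$. It is convenient to read it from
$$B_0=A\cup\{v_0,\min J_0^+\}.$$

**Theorem 1.** *If $S$ has sign rank at most $r$, then method I generates $W_1$ on a triangular problem and on a symmetric positive definite problem. Conversely, if any family $(q+td,M)$ with a P-matrix follows $W_1$, then $S$ has sign rank at most $r$.*

*Proof.* We begin with the converse. By a principal pivot, we may assume that the path starts at $B_0$.

The path visits $A+v_0+j$ for $j\in J_0^+$, then $A+v_0$, then $A+v_0+j$ for $j\in J_0^-$, and later $A$. Proposition 3 gives a point $E_0$ on the line $X_A$ with
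$$\operatorname{sign}w_j(E_0)=\sigma_{j0}\qquad(j\in J).$$

Fix $\nu\ge1$, and write $u=u_\nu$ and $v=v_\nu$. The bases $\{u\}$ and $A+u$ are visited just before and just after the letters $a_1\cdots a_r$ of $G_\nu$. Later, $\operatorname{down}_\nu$ is performed over $A+u+v$, and $\operatorname{up}_\nu$ over $\{u,v\}$. Proposition 3 gives points $E_\nu$ on $X_{A+u}$ and $E'_\nu$ on $X_{\{u\}}$ with
$$\operatorname{sign}w_j(E_\nu)=\sigma_{j\nu},\qquad \operatorname{sign}w_j(E'_\nu)=-\sigma_{j\nu}.$$

For $B=A$ and for $B=\emptyset$, the visit to $B$ precedes the visit to $B+u$. By (P3), $z_u$ is increasing along $X_{B+u}$. Each of $E_\nu,E'_\nu$ comes after the visit to the corresponding $B+u$, so $z_u$ is positive at both. Put
$$\Delta_\nu=\frac{E_\nu}{z_u(E_\nu)}-\frac{E'_\nu}{z_u(E'_\nu)} .$$
Then $\operatorname{sign}w_j(\Delta_\nu)=\sigma_{j\nu}$. Moreover, $\Delta_\nu$ lies in the space $\mathcal V$ of points $(z,t,\omega)$ with $z$ supported on $A$, which has dimension $r+2$.

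It remains to remove two dimensions. Let $O\in\mathcal V$ be the solution at the midpoint of the visit to $A$. Every $w_j$, $j\in J$, is positive at $O$, whereas both signs occur at $E_0$. Hence $O$ and $E_0$ are linearly independent. Define
$$\chi_{i\alpha}=\sum_{\beta=\pm1}\frac{w_{(i,\alpha,\beta)}}{|w_{(i,\alpha,\beta)}(E_0)|},\qquad \varphi_i=\frac{\chi_{i,+1}}{\chi_{i,+1}(O)}-\frac{\chi_{i,-1}}{\chi_{i,-1}(O)}. \tag{1}$$
Each $\varphi_i$ vanishes at $O$ and $E_0$, and $\operatorname{sign}\varphi_i(\Delta_\nu)=S_{i\nu}$. This is an $r$-realization of $S$ in $\mathcal V/\operatorname{span}(O,E_0)$. The subspace $t=\omega=0$ is complementary to this span, so we may take $h_i$ to be the coefficient vector of $z_A$ in $\varphi_i$.

Now suppose an $r$-realization is given. Arrange that $p_{\nu1}>\dots>p_{\nu r}>0$ for all $\nu$. For $j=(i,\alpha,\beta)$, put $\rho_{j0}=\beta$ and $\rho_{j\nu}=\alpha\,h_i\cdot p_\nu$. Choose $K_j>0$ decreasing so fast that
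$$\frac12>\frac{K_1}{|\rho_{1\nu}|}>\dots>\frac{K_{4m}}{|\rho_{4m,\nu}|}\qquad(0\le\nu\le N). \tag{2}$$
Next choose $\delta>0$ small, and then $\epsilon>0$ much smaller than $\delta^2$. The constants implicit in $O(\cdot)$ below do not depend on $\delta$ or $\epsilon$. We define a triangular family on $-2/\delta\le t\le2N+1$ in three layers.

*The private indices.* Put $x_{v_0}=1+\delta t$, so that $v_0$ goes off at $t=-1/\delta$. Write $c_1,\dots,c_{2N}$ for $u_1,v_1,\dots,u_N,v_N$. Put $\epsilon_k=\epsilon^{2N+1-k}$ and
$$x_{c_k}=k-t+(1+1/\epsilon_k)\sum_{l>k}z_{c_l}.$$
We claim that $z_{c_k}$ is zero until time $k$, equals $t-k$ on $[k,k+1]$, falls linearly to zero on $[k+1,k+1+\epsilon_k]$, and then remains zero.

Use downward induction on $k$. Up to time $k+1$ the sum vanishes. On $[k+1,k+2]$ we have $x_{c_k}=-1+(t-k-1)/\epsilon_k$. Afterwards the sum is at least $\epsilon_{k+1}$, so $x_{c_k}\ge k-t+1/\epsilon>0$. This proves the claim.

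Put $U_\nu=z_{u_\nu}$ and $V_\nu=z_{v_\nu}/\epsilon_{2\nu-1}$. While $u_\nu$ and $v_\nu$ are both on, $(U_\nu,V_\nu)$ moves linearly from $(1,0)$ to $(0,1)$. While $v_{\nu-1}$ and $u_\nu$ are both on, $U_\nu\le\epsilon$.

*The core.* Put
$$x_{a_k}=\delta^2(t+k)-\sum_{\nu=1}^N p_{\nu k}(U_\nu-V_\nu).$$
Initially the core is on, and $a_r,\dots,a_1$ go off at times $-r,\dots,-1$. For $t>0$, the ratio $\delta^2(t+k)/p_{\nu k}$ increases with $k$ and exceeds $\epsilon$.

For each $\nu$, the core therefore comes on in the order $a_1,\dots,a_r$. This happens when $U_\nu=O(\delta^2)$, after $v_{\nu-1}$ has gone off. It goes off in the reverse order while $u_\nu$ and $v_\nu$ are both on, when $U_\nu-V_\nu=O(\delta^2)$. There are no other core switches. At all times,
$$z_A=\sum_\nu p_\nu\max(0,U_\nu-V_\nu)+O(\delta).$$

*The indices in $J$.* For $j=(i,\alpha,\beta)$, put
$$y_j=K_j+\rho_{j0}(-\delta t-3z_{v_0})+4\alpha\,h_i\cdot z_A+\sum_{\nu=1}^N\rho_{j\nu}(V_\nu-3U_\nu).$$
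Along the solution of the first two layers, $y_j=K_j+\sum_{\nu\ge0}\rho_{j\nu}\eta_\nu+O(\delta)$, where
$$\eta_0=-\delta t-3z_{v_0},\qquad \eta_\nu=\max(U_\nu-3V_\nu,\ V_\nu-3U_\nu)\quad(\nu\ge1).$$
Let $T$ consist of the endpoints and the switching times of the first two layers. Table 1 lists these events and the values of the $\eta$'s up to $O(\delta)$. Every value not shown is $O(\delta)$. The rows marked $\nu$ repeat for $\nu=1,\dots,N$.

| Stage | Event | Value |
|---|---|---|
| $0$ | start | $\eta_0=-1$ |
| $0$ | $v_0$ goes off | $\eta_0=1$ |
| $0$ | $a_r,\dots,a_1$ go off | all $0$ |
| $\nu$ | $u_\nu$ comes on | $\eta_{\nu-1}\ge1$ if $\nu\ge2$; all $0$ if $\nu=1$ |
| $\nu$ | $v_{\nu-1}$ goes off (if $\nu\ge2$) | all $0$ |
| $\nu$ | $a_1,\dots,a_r$ come on | all $0$ |
| $\nu$ | $v_\nu$ comes on | $\eta_\nu=1$ |
| $\nu$ | $a_r,\dots,a_1$ go off | $\eta_\nu=-1$ |
| $\nu$ | $u_\nu$ goes off | $\eta_\nu=1$ |
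| | end | $\eta_N\ge1$ |

*Table 1.*

Between consecutive events, each $y_j$ is affine. It differs by $O(\delta)$ from $K_j+\rho_{j\nu}\eta$, where $\nu$ is the one relevant column and $\eta$ interpolates the tabulated values linearly. For small $\delta$, the zeros of the $y_j$ therefore avoid $T$, are distinct, and occur in the order given by (2).

As $\eta$ rises from $0$ to at least $1$, the leader runs through $J_\nu^-$ in decreasing order. As $\eta$ falls from $0$ to $-1$, it runs through $J_\nu^+$ in decreasing order. Define $x_j$ from $y_j$ as in Proposition 2. These two movements then produce $\operatorname{out}(J_\nu^-)$ and $\operatorname{out}(J_\nu^+)$, and the opposite movements produce the reversed words.

Reading Table 1 from the top now gives exactly $W_1$, starting from $B_0$. Proposition 1 completes the proof. □

### 4.2 Method II and Bard-type pivoting.

In this subsection the private indices are $c_1,\dots,c_N$, and $J=\{1,\dots,2m+2\}$. The indices $j\ge3$ enumerate the pairs $(i,\beta)$ with $\beta=\pm1$. We call $c_1,\dots,c_N$ and the core the *outer* indices.

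Table 2 defines *stations* $Z_0,\dots,Z_{2N+1}$. It assigns a sign to each $j\in J$ at each station, and gives a *leg* leading to the next station. The last station has no leg.

| Station | $j=1$ | $j=2$ | $j=(i,\beta)$ | Leg |
|---|---|---|---|---|
| $Z_0=\emptyset$ | $+$ | $-$ | $\beta$ | $a_1\cdots a_r$ |
| $Z_1=A$ | $-$ | $+$ | $\beta$ | $c_1$ |
| $Z_{2\nu}=A+c_\nu$ | $+$ | $-$ | $S_{i\nu}$ | $a_r\cdots a_1$ |
| $Z_{2\nu+1}=\{c_\nu\}$ | $-$ | $+$ | $-S_{i\nu}$ | $c_{\nu+1}\,a_r\cdots a_1\,c_\nu$ |

*Table 2.*

For every $k\in J$ that is positive at $Z_\lambda$, other than the largest such index, introduce a *spacer* $s_{\lambda k}$. The flow order is
$$c_N\prec\dots\prec c_1\prec a_1\prec\dots\prec a_r\prec1\prec2\prec\cdots,$$
with the spacers $s_{\lambda k}$ placed between $k$ and $k+1$ in any order. The spacers and $J$ are the *inner* indices.

Let $F_\lambda^-$ be the set of indices in $J$ that are negative at $Z_\lambda$. Let $F_\lambda^+$ consist of the positive ones and the spacers of that station. Define $W'$ by concatenating, for $\lambda=0,\dots,2N+1$,
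$$\operatorname{in}(F_\lambda^+)\ \operatorname{out}(F_\lambda^-)\ (\text{leg from }Z_\lambda).$$
We read this word from the basis $\{1\}$. It then visits every station. Along a leg from an even station the only inner index on is $2$, and along a leg from an odd station it is $1$.

Let $W_2$ be obtained from $W'$ by the numbering and the replacement of letters in Proposition 5. Its length and its number of indices are $O(N(m+r))$.

**Theorem 2.** *If $S$ has sign rank at most $r$, then method II generates $W_2$ on a triangular problem and on a symmetric positive definite problem, both nondegenerate. Conversely, if $W_2$ is a Bard sequence for any problem with a P-matrix, then $S$ has sign rank at most $r$.*

*Proof.* Again we begin with the converse. Apply a principal pivot so that the path starts at $\{1\}$.

In each triple $g_\mu k_\mu g_\mu$, the two $g_\mu$-edges have opposite signs. By Proposition 4, $W'$ is itself a Bard path. The same proposition shows that the signs of $w_j(X_{Z_\lambda})$, $j\in J$, are those of Table 2.

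Consider the path
$$\emptyset,\quad\{2\},\quad\{2,a_1\},\quad\{2,a_1,a_2\},\quad\dots,\quad A+2,\quad A .$$
Its edges have signs $-,-,\dots,-,+$. The first and last signs come from the stations $Z_0,Z_1$, and the others from the leg between them. Add $c_\nu$ to every vertex. The stations $Z_{2\nu},Z_{2\nu+1}$ and the leg between them show that the new path has signs $+,+,\dots,+,-$.

By Proposition 4, all the $c_\nu$-edges joining these two paths have the same nonzero sign. Thus $z_{c_\nu}$ has the same nonzero sign at $X=X_{Z_{2\nu}}$ and $X'=X_{Z_{2\nu+1}}$. Consequently
$$\Delta_\nu=\frac{X}{|z_{c_\nu}(X)|}-\frac{X'}{|z_{c_\nu}(X')|}$$
has $z$ supported on $A$, and $\operatorname{sign}w_{(i,\beta)}(\Delta_\nu)=S_{i\nu}$. The functional
$$\varphi_i=\sum_{\beta=\pm1}\frac{w_{(i,\beta)}}{|w_{(i,\beta)}(X_\emptyset)|} \tag{3}$$
vanishes at $X_\emptyset$, so it does not involve $\omega$. Its sign at $\Delta_\nu$ is $S_{i\nu}$. The $z_A$-parts of the $\varphi_i$ and $\Delta_\nu$ form an $r$-realization.

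Now suppose an $r$-realization is given. Arrange that $0<p_{\nu1}<\dots<p_{\nu r}$, and put $b_{\nu k}=p_{\nu k}-p_{\nu,k-1}$ with $p_{\nu0}=0$. Rescale the vectors $p_\nu$ so that $b_{\nu+1,k}<b_{\nu k}$ always. Choose $\gamma>0$ small and then $\delta>0$ much smaller.

*The outer indices.* Put
$$x_{c_\nu}=-1+2\sum_{\mu>\nu}(\mu-\nu)z_{c_\mu},$$
$$x_{a_1}=-\delta+\sum_\nu b_{\nu1}z_{c_\nu},\qquad x_{a_k}=\delta^2+\sum_\nu b_{\nu k}z_{c_\nu}-z_{a_{k-1}}\quad(k\ge2).$$
Three situations occur on the legs. "Last" refers to the flow order.

* *No private index is on.* The last violated private index is $c_1$. With core $\{a_1,\dots,a_k\}$, we have $z_{a_i}=\delta-(i-1)\delta^2>0$ for $i\le k$. The only violated core index is $a_{k+1}$, and there is none if $k=r$.
* *Only $c_\nu$ is on.* Here $z_{c_\nu}=1$, and the last violated private index is $c_{\nu+1}$, if it exists. With core $\{a_1,\dots,a_k\}$, we have $z_{a_i}=-p_{\nu i}+O(\delta)$ for $i\le k$, and every $x_{a_i}$ is positive. The violated core indices are those that are on.
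* *Both $c_\nu$ and $c_{\nu+1}$ are on.* Their $z$-values are $-1$ and $1$. We have $x_{c_\mu}=1$ for $\mu<\nu$, so the last violated private index is $c_\nu$. By induction on $k$, every $x_{a_k}$ is negative. Thus $z_A\ge0$, and the violated core indices are those that are off.

In every case, the next letter of the leg is the last violated outer index. At the final station no outer index is violated.

*The inner indices.* Define
$$y_1=-y_2=\tfrac32\delta-z_{a_1}-z_{a_r}-\gamma\sum_\nu\nu z_{c_\nu},$$
$$y_{(i,\beta)}=\gamma\beta-2h_i\cdot z_A-\sum_\nu(h_i\cdot p_\nu)z_{c_\nu}.$$
Substituting the values just found shows that the $y_j$ have the signs of Table 2 at the stations. It also shows that $y_1$ keeps its sign along each leg until the last pivot of that leg.

Perturb the constant terms slightly, so that the outer problem is nondegenerate and no $y_j$ vanishes at an outer basis. Let $\psi_\lambda$ be the function of Lemma 1 for $Z_\lambda$ in the outer problem.

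For a spacer $s=s_{\lambda k}$, let $k'$ be the next index of $J$ after $k$ that is positive at $Z_\lambda$. Set $\kappa_{js}=-1$ for $k<j<k'$, set $\kappa_{k's}=1$, and set $\kappa_{js}=0$ otherwise. With $H$ large, put
$$x_j=y_j+H\sum_{k\in J,\ k<j}z_k+H\sum_s\kappa_{js}z_s\quad(j\in J),$$
$$x_{s_{\lambda k}}=1+Hz_k+H^2\psi_\lambda .$$

We exhibit a cut for each step of $W'$, according to the inner part of the current basis.

1. *The inner part is $\emptyset$, or is $\{f\}$ with $f\in J$ and $y_f<0$.* No spacer is violated. If $f$ is present, then $z_f>0$ and no later index is violated. The remaining $j\in J$ have $x_j=y_j$. So the next letter, whether in an outward sweep or on a leg, is the last violated index of the whole problem. Take the last index of the problem as the cut.
2. *It is $\{f',f\}$, with $f'<f$, in an outward sweep.* Then $x_f=y_f+H|y_{f'}|>0$. Both the pivot and the cut are $f$.
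3. *It is $\{k\}$, with $k\in J$, in the inward sweep at $Z_\lambda$.* Then $z_k=-y_k<0$. If $k$ is last in $F_\lambda^+$, both the pivot and the cut are $k$. Otherwise $s=s_{\lambda k}$ has $x_s=1-Hy_k<0$, and both are $s$.
4. *It is $\{k,s\}$ with $s=s_{\lambda k}$.* Here $z_k<0$ and $z_s>0$. Spacers between them belong to other stations, so they have $x\ge1-Hy_k+H^2>0$. The pivot is $k$ and the cut is $s$.
5. *It is $\{s\}$.* Then $z_s=-1$ and $x_{k'}=y_{k'}-H<0$. Both the pivot and the cut are $k'$.
6. *It is $\{s,k'\}$.* Here $z_s<0$ and $z_{k'}>0$. Indices $j\in J$ between them have $x_j=y_j+H>0$, and spacers between them have $x\ge1$. The pivot is $s$ and the cut is $k'$.

This verifies condition 1 of Proposition 5. Case 1 also shows that the path ends at the solution.

For condition 2, note that the path repeats no basis and that every inner part has at most two elements. This settles cases 1, 2, 4 and 6. In cases 3 and 5, the only later inner index that accompanies the current one at this station is its successor in $F_\lambda^+$, if it has one. That successor is included in the cut.

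All the inequalities used are strict. Perturb $q$ to obtain nondegeneracy, and apply Propositions 5 and 1. □

## 5. Consequences.

Deciding whether a simple pseudoline arrangement is stretchable is $\exists\mathbb R$-complete [18], [23]; see [17] for an exposition. Such an arrangement is stretchable exactly when the matrix of sign vectors of its cells has sign rank at most $3$ [3, Lemma 2.4]; see also [2]. Hence deciding whether the sign rank is at most $3$ is $\exists\mathbb R$-hard.

**Theorem 3.** *Consider the problems of deciding whether an explicitly given word is*

1. *generated by method I,*
2. *generated by method II, or*
3. *a Bard sequence,*

*for some $(q,M)$ with $M$ a P-matrix. All three are $\exists\mathbb R$-hard. If $M$ is instead required to be triangular, or required to be symmetric positive definite, all three are $\exists\mathbb R$-complete.*

*Proof.* The words $W_1$ and $W_2$ are computable from $S$ in polynomial time. Theorems 1 and 2 with $r=3$ give all the hardness statements.

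For membership, introduce real unknowns for $q$, $M$ and the basic solutions along the path. For method I, include the switching times and one time in each intervening interval. The definitions of Section 2 become a polynomial system of polynomial size. Positive definiteness is expressed by a Cholesky factorization. Triangularity is expressed by a unit diagonal and real labels $\theta_i$ such that, for $i\ne k$, either $m_{ik}=0$ or $\theta_k<\theta_i$. □

*Remark.* We do not assert membership in $\exists\mathbb R$ for the class of all P-matrices, whose definition involves exponentially many minors.

An edge path on a polytope combinatorially equivalent to the $n$-cube is also described by a word, namely its sequence of directions.

**Theorem 4.** *For each of the following kinds of path, it is $\exists\mathbb R$-hard to decide whether a given word describes such a path for some linear program over a combinatorial cube:*

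1. *a path of the parametric objective (shadow vertex) method, without ties;*
2. *the simplex path that always takes the improving direction of largest number;*
3. *an arbitrary strictly improving path to an optimum.*

*Proof.* Given a triangular $M$, consider the polytope
$$-\beta_i-\sum_{k\succ i}m_{ki}\xi_k\ \le\ \xi_i\ \le\ \beta_i\qquad(i=1,\dots,n).$$
Choose the $\beta_i$ successively large, going backward in the flow order. This gives a combinatorial cube of Klee–Minty type [15], whose outer facet normals are the columns of $[I,-M]$. When $q^T\xi$ is maximized, the multipliers at a vertex are the basic variables of the corresponding complementary basis. Improving edges are therefore Bard pivots. The optimal vertex for the objective $q+td$ corresponds to the solution of $(q+td,M)$.

Conversely, take any combinatorial cube. Choose coordinates so that the normals at the starting vertex form $I$, and let the opposite normals form $-M$. The two facets that cut off the ends of an edge have normals on opposite sides of the span of the $n-1$ normals of facets containing it. Adjacent complementary bases thus have determinants of opposite signs. The determinant for $B$ is $(-1)^{|B|}\det M_{BB}$, so $M$ is a P-matrix.

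Theorem 1 now gives the first assertion, and Theorem 2 gives the other two. □

Murty's path of exponential length needs only numbers of $O(n)$ bits. Short paths can be far more demanding.

For vectors $h_1,\dots,h_m\in\mathbb R^3$ in general position, let $S(h)$ have as columns all sign vectors $(\operatorname{sign}h_i\cdot p)_i$ that have no zero and a positive first entry. There are $O(m^2)$ of them.

Every $3$-realization $h'$ of $S(h)$ has the same oriented matroid as $h$. Indeed, the columns and their negatives show all eight patterns on any three rows, so any three $h'_i$ are independent. On any four rows they show fourteen patterns. The two missing patterns must be the signs of the linear dependence among the four vectors, both for $h$ and for $h'$. The signed circuits therefore agree, and they determine the orientations of all triples up to a common sign [4].

**Theorem 5.** *For infinitely many $n$, there is a word of polynomial length on $n$ indices which method I generates on a rational P-matrix problem, but only if the data have $2^{\Omega(\sqrt n)}$ bits. The same holds for method II, and for Bard sequences, with the bound $2^{\Omega(n^{1/3})}$.*

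*Proof.* Goodman, Pollack and Sturmfels [13] constructed, for infinitely many $m$, planar sets of $m$ points in general position whose order type requires $2^{\Omega(m)}$ bits in every integer realization. Let $h$ be their homogeneous coordinates, and take $S=S(h)$ and $r=3$.

The words $W_1$ and $W_2$ have $O(m^2)$ and $O(m^3)$ indices, respectively. They have rational realizations, since the runs we constructed persist under small perturbations.

From any rational problem realizing either word, formula (1) or (3) computes a rational $3$-realization $h',p'$ of $S$ in polynomial time. One column of $S$, say column $\nu$, is entirely positive. Divide each $h'_i$ by $h'_i\cdot p'_\nu$, take rational coordinates in the resulting plane, and clear denominators. Up to reflection, this is an integer realization of the order type. Its size is polynomial in that of $(q,M)$, which must therefore be $2^{\Omega(m)}$. □

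Let $R(W)$ be the set of pairs $(q,M)$, with $M$ a P-matrix, on which method I generates $W$.

**Theorem 6.** *For every finite simplicial complex $K$, there are a word $W$ and continuous maps $K\to R(W)\to K$ whose composition is homotopic to the identity. In particular, the homology of $K$ is a direct summand of that of $R(W)$.*

*Proof.* By Mnëv's theorem [18], [4, Section 8.6], some uniform oriented matroid of rank $3$ has a realization space $\mathcal R$ admitting a homotopy equivalence $f:K\to\mathcal R$. Here realizations are normalized so that $h_1,h_2,h_3$ form the standard basis. Let $S$ be their common matrix $S(h)$, and let $W=W_1$ with $r=3$. Formula (1), followed by this normalization, defines a continuous map $\Phi:R(W)\to\mathcal R$.

For $x\in K$, choose vectors $p_\nu(x)$ that complete $f(x)$ to a realization of $S$. The conditions on them are open and convex, so a partition of unity makes the choice continuous. By compactness, one linear change of coordinates places all of them in the cone used in Theorem 1.

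The constants $K_j,\delta,\epsilon$ can also be chosen independently of $x$. Their requirements involve only upper bounds on the data and positive lower bounds on the $|\rho_{j\nu}|$, the $p_{\nu k}$ and the gaps in (2). Each $H_j$ need only exceed finitely many continuous functions of $x$, by the proof of Proposition 2. The construction and the triangular case of Proposition 1 therefore give a continuous map $F:K\to R(W)$.

In this construction the coefficient of $z_A$ in $w_{(i,\alpha,\beta)}$ is $4\alpha h_i$. So (1) recovers a positive multiple of $h_i$, up to a common linear change of coordinates. After normalization, $\Phi F(x)$ differs from $f(x)$ only by positive scalings of the vectors and of the three coordinates. These scalings depend continuously on $x$. Shrinking their logarithms to zero gives a homotopy from $\Phi F$ to $f$. Finally, compose $\Phi$ with a homotopy inverse of $f$. □

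## 6. Relation to other work.

Since Stickney and Watson [24], realizability has mostly been studied for the orientation of the entire cube. Gärtner, Morris and Rüst [12] proved that the Holt–Klee condition is necessary. Gao, Gärtner and Lamperski [11] found a further necessary condition for symmetric positive definite matrices. Foniok, Gärtner, Klaus and Sprecher [10] bounded the number of realizable orientations by $2^{O(n^3)}$. Klaus and Miyata [14] enumerated those of the $4$-cube, and Weber and Gärtner [25] characterized the realizable members of Matoušek's family.

The closest earlier result known to us is due to Borzechowski, Haslebacher, Hoang, Schnider and Weber [5]. They proved that realizability of a given unique sink orientation of a two-dimensional grid is $\exists\mathbb R$-complete. There the whole orientation is supplied, and low dimension is part of the setting. In Theorems 1 and 2 only one path is supplied, on a cube of high dimension, and the low-dimensional configuration has to be forced.

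The results of Adler, Papadimitriou and Rubinstein [1] and of Fearnley and Savani [9] concern the opposite problem. They take the numerical data as input and ask about the resulting path.

Several ingredients come from elsewhere. The hardness, precision and topology of point configurations are due to Mnëv [18], Shor [23], and Goodman, Pollack and Sturmfels [13]. Giving each point a private coordinate and later eliminating it is in the spirit of Lawrence's construction; see [4]. The correspondence in the proof of Theorem 4 is also known: Murty [22] carried his example over to parametric linear programming, and Morris [19] showed that linear programs over cubes induce P-matrix orientations. The contribution of this paper is the encoding of a sign matrix in a single pivot sequence, through which these results become statements about pivoting.
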